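# Sharp rank bounds for parabolic Green's functions with high-contrast time-dependent coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical methods for learning the Green's function of $u_t-\nabla\cdot(A(x,t)\nabla u)$ rely on its low numerical rank on well-separated space-time blocks. Boullé, Kim, Shi, and Townsend bounded this rank for symmetric measurable coefficients with $\lambda I\le A\le\Lambda I$. We determine how far their bound can be improved at high contrast in dimension $n\ge2$. Let $\kappa=\Lambda/\lambda$ and $L=\log(1/\epsilon)\ge1$, and consider blocks of side $d$ and duration $\beta d^2$. At accuracy $\epsilon$, measured relative to the $L^2$-norm on a slightly larger block, the rank is at most a dimensional constant times
$$\Lambda\beta\,\kappa^{n/2}L^{n+1}+\big(L/(\lambda\beta)\big)^{n/2}.$$
For $n\geq2$, $\kappa\ge\kappa_0(n)$, $\epsilon\le\epsilon_0(n)$, and each $\beta>0$, we construct a scalar coefficient and a block that attain this order. When $\beta=1/\lambda$, the worst-case rank is therefore of order $\kappa^{(n+2)/2}L^{n+1}$, compared with the earlier bound $\kappa^{2n+4}L^{n+3}$. For the same $\beta$ and $n\ge2$, time-independent coefficients have rank $\mathcal O(\kappa^{(n+1)/2}\log^{n+1}(\kappa/\epsilon))$, so time dependence raises the power of the contrast. Our example is a moving array of layered capsules, which carries fine patterns of heat over long distances although the equation has no drift.

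## 1. Introduction

The solution operator of a diffusion equation can be stored and learned efficiently because its kernel is nearly separable away from the diagonal. The number of terms in these separable approximations sets the cost of a hierarchical method on each block.

Boullé et al. (2022) established this structure for parabolic equations whose coefficients are only bounded and measurable in space and time. Their rank bound is polylogarithmic in the accuracy, but contains a large power of the ratio between the largest and smallest diffusivities. In composites and porous media this ratio can span many orders of magnitude, and it then dominates the estimate.

We ask how much of this dependence is necessary. The answer involves a transport mechanism that is unavailable to time-independent media.

### 1.1 Parabolic Operators with High Contrast

Let $\Omega\subset\mathbb R^n$ be a nonempty bounded open set and $\mathcal U=\Omega\times(0,T)$. We consider
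$$\mathcal Pu:=u_t-\nabla\cdot(A(x,t)\nabla u)=f\quad\text{in }\mathcal U,\qquad \lambda I\le A\le\Lambda I, \tag{1}$$
with zero initial and Dirichlet data. The matrix $A$ is real, symmetric, and measurable, and $\lambda>0$. We call $\kappa=\Lambda/\lambda$ the *contrast* and write $G(x,t,y,s)$ for the Green's function.

A hierarchical partition of $\mathcal U\times\mathcal U$ uses pairs of cylinders of side $d$ and duration $\beta d^2$, where $\beta>0$ is chosen by the user. The values $\beta=1/\Lambda$ and $\beta=1/\lambda$ correspond to the fastest and slowest diffusion times.

### 1.2 Challenges and Contributions

**Separating the two ellipticity constants.** Alternating Poincaré and Caccioppoli inequalities loses a power of $\kappa$ in each inequality. We instead cut the block into short time slabs. The constant $\Lambda$ determines how short a slab must be to shield its interior from the lateral boundary. The constant $\lambda$ alone determines how many modes survive one slab.

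**Transport without a drift.** To attain the resulting bound, a solution must travel as fast as $\Lambda$ permits while retaining details as fine as $\lambda$ permits. We achieve this with a moving ball whose shell consists of alternating insulating and conducting layers. The insulating layers retain the heat, and the conducting layers pass it from the rear of the ball to the front. This requires spheres to be connected, so $n\ge2$.

**Exponentially small singular values.** At high accuracy, almost all the heat leaks out of each capsule during the journey, and some enters other capsules. We construct a weight that is flat on each capsule and show that a cone is invariant in the weighted norm. This gives a lower bound on a determinant, uniformly in the number of capsules.

### 1.3 Main Theoretical Results

For $0<\epsilon\le1/e$, set $L=\log(1/\epsilon)$ and
$$R=\Lambda\beta\,\kappa^{n/2}L^{n+1}+\Big(\frac{L}{\lambda\beta}\Big)^{n/2}=\kappa^{n/2}L^n\big(b+b^{-n/2}\big),\qquad b=\Lambda\beta L. \tag{2}$$
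Theorem 4 shows that the $\epsilon$-rank of $G$ on every admissible block (Definition 1) is at most $C(n)R$, for all $n\ge1$.

Our main result, Theorem 5, is the matching lower bound. It holds for $n\ge2$, $\kappa\ge\kappa_0(n)$, $\epsilon\le\epsilon_0(n)$, and every $\beta>0$. It provides a scalar coefficient, depending on these parameters, and an admissible block on which the rank is at least $c(n)R$.

The bound of Boullé et al. (2022, Sec. 3.3) is of order $[(\kappa+(\lambda\beta)^{-1/2})(1+\Lambda\beta)]^{n+2}L^{n+3}$. In the range of Theorem 5, the comparison is as follows.

| | $\beta=1/\Lambda$ | $\beta=1/\lambda$ |
|---|---|---|
| Bound of Boullé et al. | $\kappa^{n+2}L^{n+3}$ | $\kappa^{2n+4}L^{n+3}$ |
| Order of the worst-case rank | $\kappa^{n/2}L^{n+1}$ | $\kappa^{(n+2)/2}L^{n+1}$ |

In the same range, (2) shows that no choice of $\beta$ brings the worst-case rank below the order $\kappa^{n/2}L^n$.

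Theorem 10 treats time-independent coefficients for $n\ge2$. When $\beta=1/\lambda$, their rank is $\mathcal O(\kappa^{(n+1)/2}\log^{n+1}(\kappa/\epsilon))$. On these blocks, time dependence thus increases the worst-case rank by a factor of at least $\sqrt\kappa$, up to powers of $\log\kappa$.

### 1.4 Related Works

The closest work is Boullé et al. (2022), whose notions of admissibility and relative error we adopt. Their argument extends the elliptic theory of Bebendorf and Hackbusch (2003). For related local approximation estimates, see Babuška and Lipton (2011) and Ma (2023). Schleuß and Smetana (2022) construct optimal local spaces for parabolic problems, and Schleuß et al. (2023) use transfer operators between time slices. We know of no earlier matching bounds in the contrast for (1).

For structured elliptic coefficients, Bebendorf (2016) obtains contrast-robust approximations in coefficient-dependent norms. Lau (2026) studies parabolic equations at high contrast in stochastic homogenization. Boullé et al. (2023) reduce the training data for elliptic problems by probing many blocks at once, with a cost that still depends on the block ranks.

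Several of our tools are borrowed. Lemma 2 is the trace formula used for attractors by Constantin et al. (1985). Invariant cones come from the theory of inertial manifolds (Mallet-Paret and Sell, 1988; Zelik, 2014), and exponential weights from heat kernel estimates (Davies, 1992). Lemma 9(ii) adapts the determinant argument of Li and Wang (2000). In the physics literature, layered shells serve as stationary heat shields (Narayana and Sato, 2012). Torrent et al. (2018) obtain effective convection by modulating both the conductivity and the density, whereas only the conductivity varies in (1).

### 1.5 Organization of the Paper

Section 2 fixes the notation and collects standard estimates. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats time-independent coefficients, and Section 6 discusses the scope of the results.

## 2. Background

### 2.1 Definitions and Notation

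The positive constants $c,C$ depend only on $n$. Unlabelled norms and inner products of functions are those of $L^2$ in space, and $\|\cdot\|_E$ is the norm of $L^2(E)$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and set
$$\mathcal E(v,w)=\int A\nabla v\cdot\nabla w\,dx,\qquad \mathcal E(v)=\mathcal E(v,v).$$
We extend $A$ to all times with the same bounds, keeping it time-independent if it was so.

For an open set $O\subset\Omega$, let $U_O(t,s)$ be the Dirichlet propagator of $\mathcal P$ on $L^2(O)$. It is a contraction. The kernel of $U=U_\Omega$ is $G$, and $G=0$ for $t\le s$.

Given an open cube $D$ and a bounded interval $I$, let $\mathscr X(D\times I)$ consist of the functions $u\in C(\bar I;L^2(D))\cap L^2(I;H^1(D))$ that solve $\mathcal Pu=0$ weakly in $(D\cap\Omega)\times I$ and vanish outside $\Omega$. The last condition means that $\eta u\in L^2(I;H_0^1(D\cap\Omega))$ for every Lipschitz $\eta$ vanishing on $\partial D$.

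### 2.2 Admissible Domains and Ranks

Let $D_X,D_Y$ be axis-parallel cubes of side $d$, and let $I_X,I_Y\subset(0,T)$ be intervals of length $\beta d^2$. Put $Q_X=(D_X\cap\Omega)\times I_X$ and define $Q_Y$ likewise. The block $Q_X\times Q_Y$ is *admissible* if $D_X\times I_X$ and $D_Y\times I_Y$ are at distance at least $d$ in the metric
$$\max\big(\|x-y\|_\infty,\sqrt{|t-s|/\beta}\big).$$
Let $\hat Q_X$ be the part of $\mathcal U$ within distance $d/2$ of $D_X\times I_X$. The Gaussian bound of Aronson (1968) shows that $G\in L^2(\hat Q_X\times Q_Y)$.

**Definition 1.** The *$\epsilon$-rank* of $G$ on an admissible block is the least $k$ for which some $G_k=\sum_{i=1}^ku_i(x,t)v_i(y,s)$ satisfies
$$\|G-G_k\|_{Q_X\times Q_Y}\le\epsilon\|G\|_{\hat Q_X\times Q_Y}.$$

The scaling $(x,t)\mapsto(x/d,t/d^2)$ preserves $\lambda,\Lambda,\beta$, and the $\epsilon$-rank. We therefore take $d=1$ in the proofs.

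### 2.3 Energy and Kernel Estimates

Let $u\in\mathscr X(D\times I)$, and let $\eta(x,t)$ be Lipschitz and vanish on $\partial D\times I$. Testing with $\eta^2u$ and using the symmetry of $A$ gives
$$\frac12\frac{d}{dt}\|\eta u\|^2+\mathcal E(\eta u)=\int\big(A\nabla\eta\cdot\nabla\eta+\eta\,\eta_t\big)u^2\,dx. \tag{3}$$
For a Dirichlet solution on all of $\Omega$, the function $\eta$ need not vanish anywhere.

Suppose that $D_1\subset D$ and $\operatorname{dist}(D_1,\partial D)\ge1/4$. A cutoff in space and time in (3) yields
$$\|u(t)\|_{D_1}^2\le C(\Lambda+\tau^{-1})\|u\|^2_{D\times(t-\tau,t)},\qquad u\in\mathscr X(D\times(t-\tau,t)). \tag{4}$$
Solutions of the adjoint equation satisfy the same estimate with time reversed.

Taking $\eta=e^{\alpha\operatorname{dist}(x,E)}$ in (3) and optimizing over $\alpha$ gives the Davies–Gaffney estimate
$$\|1_FU(t,s)1_E\|_{L^2\to L^2}\le\exp\Big(-\frac{\operatorname{dist}(E,F)^2}{4\Lambda(t-s)}\Big). \tag{5}$$

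Finally, $G$ is nonnegative, and its integral in either spatial variable is at most one. Nash's estimate (Nash, 1958; Fabes and Stroock, 1986) gives $G\le C(\lambda(t-s))^{-n/2}$, with no dependence on $\Lambda$. If $A(x,t)\ge\lambda(t)I$ with $\lambda(t)>0$ piecewise constant, a change of the time variable turns this into
$$G(x,t,y,s)\le C\Big(\int_s^t\lambda(r)\,dr\Big)^{-n/2}. \tag{6}$$

## 3. Low-Rank Approximation at Arbitrary Contrast

In this section and Section 5, $D\subset D'\subset\hat D$ are concentric cubes of sides $1$, $3/2$, and $2$, and $O=\Omega\cap D'$.

### 3.1 Singular Values of the Propagator

The first estimate uses only the lower ellipticity constant.

**Lemma 2.** *For $t>s$ and $r\ge1$, we have $\sigma_r(U_O(t,s))\le\exp(-c\lambda(t-s)r^{2/n})$.*

*Proof.* The operator is compact by Nash's estimate, and we may assume $\sigma_r>0$. Evolve its first $r$ right singular functions from time $s$, and let $g$ be the Gram determinant of these solutions. Then $g(s)=1$, $g(t)=(\sigma_1\cdots\sigma_r)^2$, and $g>0$ in between.

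If $w_1,\dots,w_r$ is an orthonormal basis of the span of the solutions at a given time, Jacobi's formula gives
$$(\log g)'=-2\sum_{i=1}^r\mathcal E(w_i)\le-2\lambda\sum_{i=1}^r\|\nabla w_i\|^2\le-c\lambda r^{1+2/n}.$$
The last step is Ky Fan's principle for the Dirichlet Laplacian on $D'$, whose $i$th eigenvalue is at least $ci^{2/n}$. Integrate and use $\sigma_r^{2r}\le g(t)$. ∎

### 3.2 Shielding on Short Time Slabs

The second estimate uses only the upper ellipticity constant.

**Lemma 3.** *Let $m\ge1$ be an integer with $64e^3\Lambda\tau m\le1$, and let $I=(s,s+2\tau)$. If $z\in\mathscr X(D'\times I)$ and $z(s)=0$, then $\|z\|_{D\times I}\le e^{-m}\|z\|_{D'\times I}$.*

*Proof.* Take concentric cubes $D=D_0\subset\dots\subset D_m=D'$ with gaps $1/(4m)$, and put $f_i(t)=\|z(t)\|_{D_i}^2$. By (3),
$$f_i(t)\le32\Lambda m^2\int_s^tf_{i+1}.$$
Iterating $m$ times gives
$$\int_If_0\le\frac{(64\Lambda\tau m^2)^m}{m!}\int_If_m\le(64e\Lambda\tau m)^m\int_If_m\le e^{-2m}\int_If_m.\qquad∎$$

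### 3.3 Separable Approximation

**Theorem 4.** *Let $n\ge1$, $\beta>0$, and $0<\epsilon\le1/e$. For every coefficient satisfying (1), the $\epsilon$-rank of $G$ on every admissible block is at most $CR$.*

*Proof.* After a translation, $D_X=D$ and $I_X=(0,\beta)$. Set $\hat Q=\hat D\times(-\beta/4,\beta)$. It suffices to find a linear map $F$ of rank at most $CR$ such that
$$\|u-Fu\|_{D\times(0,\beta)}\le\epsilon\|u\|_{\hat Q},\qquad u\in\mathscr X(\hat Q). \tag{7}$$
Indeed, the response to any forcing term in $L^2(Q_Y)$ belongs to $\mathscr X(\hat Q)$. Squaring (7) and summing over an orthonormal basis of forcing terms gives the inequality in Definition 1.

Let $m=\lceil L\rceil+m_0$, with $m_0=m_0(n)$ to be chosen, and put
$$J=\lceil8+64e^3\Lambda\beta m\rceil,\qquad\tau=\beta/J.$$
Divide $(0,\beta)$ into $J$ slabs $I_j=(t_j,t_j+\tau)$. By Lemma 2, there is an operator $F_j$ of rank at most $C(m/(\lambda\tau))^{n/2}$ within $e^{-m}$ of $U_O(t_j,t_j-\tau)$ in operator norm. Define
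$$(Fu)(t)=U_O(t,t_j)F_j\,u(t_j-\tau),\qquad t\in I_j.$$

Fix $j$, and write $s=t_j-\tau$ and $M_j=\|u\|_{\hat D\times(t_j-2\tau,t_j+\tau)}$. Since $\Lambda\tau\le1$, estimate (4) gives $\sqrt\tau\,\|u(s)\|_{D'}\le CM_j$. Lemma 3 applies to $z(t)=u(t)-U_O(t,s)u(s)$, so
$$\|u-Fu\|_{D\times I_j}\le e^{-m}\|z\|_{D'\times(s,s+2\tau)}+e^{-m}\sqrt\tau\,\|u(s)\|_{D'}\le Ce^{-m}M_j.$$
As $\sum_jM_j^2\le3\|u\|_{\hat Q}^2$, we obtain (7) once $m_0$ is large enough. The rank of $F$ is at most
$$CJ\Big(\frac{m}{\lambda\tau}\Big)^{n/2}\le C(1+\Lambda\beta L)^{1+n/2}\Big(\frac L{\lambda\beta}\Big)^{n/2}\le CR.\qquad∎$$

## 4. A Matching Lower Bound

**Theorem 5.** *Let $n\ge2$. There are $\kappa_0,\epsilon_0,c>0$, depending only on $n$, with the following property. Let $\Omega$ and $T$ be as in Section 1.1, and let $\beta>0$, $\Lambda/\lambda\ge\kappa_0$, and $0<\epsilon\le\epsilon_0$. Then there are a coefficient $A=a(x,t)I$, with $a$ taking three values in $[\lambda,\Lambda]$, and an admissible block on which the $\epsilon$-rank of $G$ is at least $cR$.*

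We first study a single capsule and then a moving array of capsules. The last two subsections convert the resulting determinant estimate into a rank bound.

### 4.1 A Layered Capsule

Let $B_r$ be the ball of radius $r$ about the origin, and let $0<h\le1/2$. Divide the shell $S=\{1<|x|<1+h\}$ into $2\lceil\sqrt\kappa\rceil$ concentric layers of equal thickness $\delta\le\kappa^{-1/2}$. Starting from the inside, call them alternately *insulating* and *conducting*. Define
$$a_0=\begin{cases}1&\text{on the insulating layers},\\ \kappa&\text{on the conducting layers},\\ h^{-2}&\text{outside }S.\end{cases}$$

Consider the continuous radial function that equals one on $B_1$, has slope $-2/h$ on the insulating layers, is constant on the conducting layers, and vanishes outside $B_{1+h}$. Let $\phi$ be this function normalized in $L^2$. The normalizing factor lies between two dimensional constants.

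Fix also $\chi\in C_c^\infty(B_3)$, depending only on $n$, with $\chi(x)=x_1$ on $B_2$. Write $\mathcal E_0(w)=\int_{B_3}a_0|\nabla w|^2$.

**Lemma 6.** *Let $n\ge2$ and let $h$ be smaller than a dimensional constant. For $w\in H^1(B_3)$,*
$$\mathcal E_0(\phi)\le Ch^{-1}, \tag{8}$$
$$\sqrt\kappa\,|\langle w,\partial_1\phi\rangle|\le Ch^{-1/2}\mathcal E_0(w)^{1/2}, \tag{9}$$
$$\int_{B_3}(\partial_1\chi)\,w^2\le Ch^2\mathcal E_0(w)\qquad\text{if }\langle w,\phi\rangle=0. \tag{10}$$

*Proof.* The gradient of $\phi$ is at most $C/h$. It is supported where $a_0=1$, in a set of volume at most $Ch$. This proves (8).

For (9), put $f(r)=\int_{\mathbb S^{n-1}}w(r\theta)\theta_1\,d\theta$, so that
$$\langle w,\partial_1\phi\rangle=\int\phi'(r)f(r)r^{n-1}\,dr.$$
The function $\theta_1$ has mean zero and the sphere is connected. Poincaré's inequality on the sphere and the Cauchy–Schwarz inequality therefore give
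$$|f(r)|^2+|f'(r)|^2\le C\int_{\mathbb S^{n-1}}|\nabla w(r\theta)|^2\,d\theta$$
for almost every $r\in(1,1+h)$. If $r$ is an insulating radius, then $r+\delta$ is a conducting radius. Comparing $f(r)$ with $f(r+\delta)$ yields
$$\int_{\rm ins}|f|^2\le2\int_{\rm cond}|f|^2+2\delta^2\int_1^{1+h}|f'|^2\le C(\kappa^{-1}+\delta^2)\mathcal E_0(w)\le C\kappa^{-1}\mathcal E_0(w).$$
Since $\phi'$ is supported on the insulating radii and $\int|\phi'|^2\le C/h$, we obtain (9).

For (10), integration along radii and the trace inequality on $B_1$ give
$$\|w\|_S^2\le Ch\|w\|_{\partial B_1}^2+Ch^2\|\nabla w\|_S^2\le Ch\|w\|_{B_1}^2+Ch^2\mathcal E_0(w).$$
Orthogonality to $\phi$ implies $|\int_{B_1}w|\le Ch^{1/2}\|w\|_S$. Poincaré's inequality on $B_1$, where $a_0=h^{-2}$, then gives
$$\|w\|_{B_1}^2\le Ch\|w\|_S^2+Ch^2\mathcal E_0(w).$$
For small $h$, these two estimates imply $\|w\|^2_{B_{1+h}}\le Ch^2\mathcal E_0(w)$.

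It remains to treat the annulus $Z=B_3\setminus\bar B_{1+h}$. Write $w=\bar w+\tilde w$ there, where $\bar w$ is the mean over $Z$. The Poincaré constant of $Z$ is uniform in $h$, so $\|\tilde w\|_Z^2\le Ch^2\mathcal E_0(w)$. Since $\int_{B_3}\partial_1\chi=0$ and $\partial_1\chi=1$ on $B_{1+h}$, we have $\int_Z\partial_1\chi=-|B_{1+h}|$. Hence
$$\int_Z(\partial_1\chi)w^2\le-|B_1|\bar w^2+C|\bar w|\|\tilde w\|_Z+C\|\tilde w\|_Z^2\le C\|\tilde w\|_Z^2.$$
Adding the contributions of $B_{1+h}$ and $Z$ proves (10). ∎

### 4.2 Transport by Moving Capsules

Let $\ell>0$, and consider centers moving with a common velocity,
$$z_j(t)=z_j+Vte_1,\qquad V=\sqrt{\lambda\Lambda}/\ell,\qquad1\le j\le N.$$
Assume that the balls of radius $3\ell$ about these centers are disjoint and stay in $\Omega$ for $0\le t\le t_*$. Set
$$a(x,t)=\lambda\,a_0\big((x-z_j(t))/\ell\big)$$
in the $j$th ball, and $a=\lambda h^{-2}$ elsewhere. We call this coefficient a *convoy* of scale $\ell$. At each time, the functions
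$$\phi_j(t)=\ell^{-n/2}\phi\big((\cdot-z_j(t))/\ell\big)$$
are orthonormal.

**Proposition 7.** *Let $n\ge2$. There are $h$, $\omega\ge1$, and $\kappa_0\ge h^{-2}$, depending only on $n$, such that every convoy with $\kappa\ge\kappa_0$ satisfies*
$$|\det H(t)|\ge\exp\big(-\omega N\lambda t/\ell^2\big),\qquad H_{ij}(t)=\langle U(t,0)\phi_j(0),\phi_i(t)\rangle,$$
*for $0\le t\le t_*$.*

*Proof.* Rescale so that $\ell=\lambda=1$ and $V=\sqrt\kappa$. Put $\omega=h^{-3/2}$ and $\gamma=\omega/V$, and define
$$\psi(x,t)=\gamma\Big(x_1-\sum_j\chi(x-z_j(t))\Big).$$
On the ball of radius two about $z_j(t)$, we have $\psi=\gamma z_j\cdot e_1+\omega t$, which is constant in space. Thus $\nabla\psi$ vanishes on every shell, and
$$W:=\psi_t+a|\nabla\psi|^2\le\omega\sum_j(\partial_1\chi)(x-z_j(t))+Ch^{-2}\gamma^2. \tag{11}$$
Moreover, $W=\omega$ on the support of each $\phi_j$.

Let $u$ be a Dirichlet solution of $\mathcal Pu=0$, and decompose $v=e^\psi u$ orthogonally as
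$$v=p+w,\qquad p=\sum_jc_j\phi_j,\qquad c_j=\langle v,\phi_j\rangle.$$
Apply (3) with $\eta=e^\psi$. Since $\int Wpw=\omega\langle p,w\rangle=0$, we get
$$\frac12\frac d{dt}\|v\|^2=-\mathcal E(v)+\omega\|p\|^2+\int Ww^2. \tag{12}$$
Testing the equation with the Lipschitz function $\phi_j$ gives
$$c_j'=\omega c_j-\mathcal E(v,\phi_j)-V\langle v,\partial_1\phi_j\rangle.$$
Multiply by $c_j$, sum over $j$, and use $\langle p,\partial_1p\rangle=0$ to obtain
$$\frac12\frac d{dt}\|p\|^2=\omega\|p\|^2-\mathcal E(v,p)-V\langle w,\partial_1p\rangle. \tag{13}$$

Consider $\Phi=\|p\|^2-\|w\|^2=2\|p\|^2-\|v\|^2$. When (12) is subtracted from twice (13), the terms $\mathcal E(p,w)$ cancel, leaving
$$\tfrac12\Phi'=\omega\|p\|^2-\mathcal E(p)+\mathcal E(w)-2V\langle w,\partial_1p\rangle-\int Ww^2.$$
We apply Lemma 6 in each of the disjoint balls and use (11):
$$\mathcal E(p)\le Ch^{-1}\|p\|^2,$$
$$2V|\langle w,\partial_1p\rangle|\le Ch^{-1}\|p\|^2+\tfrac12\mathcal E(w),$$
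$$\int Ww^2\le C\omega h^2\mathcal E(w)+Ch^{-2}\gamma^2\|w\|^2.$$
Consequently,
$$\tfrac12\Phi'\ge(\omega-Ch^{-1})\|p\|^2+\big(\tfrac12-Ch^{1/2}\big)\mathcal E(w)-Ch^{-2}\omega^2\kappa^{-1}\|w\|^2.$$
Fix $h$ so small that $Ch^{1/2}\le1/2$, which also gives $Ch^{-1}\le\omega/2$. Then choose $\kappa_0\ge h^{-2}$ so that $Ch^{-2}\omega/\kappa_0\le1/2$. With these choices,
$$\Phi'\ge\omega\Phi.$$

Suppose that $u(0)$ lies in the span of the $\phi_j(0)$. Then $w(0)=0$, because $\psi$ is constant on each support. The coefficient vector $\mathbf c=(c_j)$ therefore satisfies
$$|\mathbf c(t)|^2\ge\Phi(t)\ge\Phi(0)=|\mathbf c(0)|^2.$$
On the other hand, $\mathbf c(t)=e^{\omega t}EH(t)E^{-1}\mathbf c(0)$, where $E=\operatorname{diag}(e^{\gamma z_j\cdot e_1})$. Since $\mathbf c(0)$ is arbitrary, all singular values of $e^{\omega t}EH(t)E^{-1}$ are at least one. Taking determinants completes the proof. ∎

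**Remark.** Take $N=1$ and $\ell=\sqrt{\lambda t}$, with $t$ small. Proposition 7 then gives $G(x,t,y,0)\ge c(\lambda t)^{-n/2}$ for some points with $|x-y|$ comparable to $\sqrt{\Lambda t}$. One solution thus attains both the height allowed by (6) and the range allowed by (5).

### 4.3 From Time Slices to Admissible Blocks

Causality allows us to multiply the determinants of successive convoys.

**Lemma 8.** *Let $Q_X\times Q_Y$ be admissible, with unit cubes $D_X,D_Y\subset\Omega$. Assume the following.*

1. *The times $s_1<t_1<\dots<s_J<t_J$ are such that the intervals $(s_\nu,s_\nu+\tau)$ are disjoint subsets of $I_Y$, and the intervals $(t_\nu-\tau,t_\nu)$ are disjoint subsets of $I_X$.*
2. *The families $\{f_j\}_{j=1}^N$ and $\{g_j\}_{j=1}^N$ are orthonormal, with $N$ even. They are supported in $D_Y$ and $D_X$, respectively, at distance at least $1/4$ from the boundaries.*
3. *For each $\nu$, $|\det[\langle U(t_\nu,s_\nu)f_j,g_i\rangle]|\ge e^{-\Theta N}$.*

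*Then every separable $G_k$ with $k\le JN/2$ satisfies*
$$\|G\|_{Q_X\times Q_Y}\,\|G-G_k\|_{Q_X\times Q_Y}\ge c\,JN\,(\Lambda+\tau^{-1})^{-2}e^{-2\Theta}.$$

*Proof.* Put $K=JN$, and define $\mathcal T_Xu=(\langle u(t_\nu),g_i\rangle)_{\nu,i}\in\mathbb R^K$ for $u\in\mathscr X(Q_X)$. By Bessel's inequality and (4), this map has norm at most $C(\Lambda+\tau^{-1})^{1/2}$ with respect to $L^2(Q_X)$. Extend it to $L^2(Q_X)$ with the same norm. In the same way, define $\mathcal T_Y$ on $L^2(Q_Y)$ so that $\mathcal T_Yv=(\langle v(s_\nu),f_j\rangle)_{\nu,j}$ for adjoint solutions $v$.

Let $\mathcal G:L^2(Q_Y)\to L^2(Q_X)$ have kernel $G$. The range of $\mathcal G^*$ consists of adjoint solutions. By duality, $\mathcal G\mathcal T_Y^*$ maps the coordinate vector $(\nu,j)$ to the restriction of $1_{t>s_\nu}U(t,s_\nu)f_j$ to $Q_X$. This function belongs to $\mathscr X(Q_X)$ by admissibility.

The matrix $\mathbf H=\mathcal T_X\mathcal G\mathcal T_Y^*$ is therefore block lower triangular, with the matrices in the third assumption as its diagonal blocks. Hence $|\det\mathbf H|\ge e^{-\Theta K}$.

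Replacing $G$ by $G_k$ produces a matrix $\mathbf H_k$ of rank at most $K/2$. The Eckart–Young theorem and the arithmetic–geometric mean inequality give
$$\|\mathbf H\|_F^2\,\|\mathbf H-\mathbf H_k\|_F^2\ge\Big(\sum_{j\le K/2}\sigma_j(\mathbf H)^2\Big)\Big(\sum_{j>K/2}\sigma_j(\mathbf H)^2\Big)\ge\frac{K^2}4|\det\mathbf H|^{4/K}.$$
Each Frobenius norm on the left is at most $C(\Lambda+\tau^{-1})$ times the $L^2$-norm of the corresponding kernel, which proves the claim. ∎

### 4.4 Proof of Theorem 5

Choose $d$ small and rescale, so that $(-1,8)^n\subset\Omega$ and $T\ge4\beta$. Let $P=L/(12\omega)$, and take $\epsilon_0$ small enough that $P\ge1$. Set $D_Y=(0,1)^n$ and $I_Y=(0,\beta)$.

The scales used below satisfy $\ell\le2\kappa^{-1/2}$. After increasing $\kappa_0$, we can place an even number $N\ge c\ell^{-n}$ of disjoint balls of radius $3\ell$ in $(1/4,3/4)^n$. Each convoy starts from these balls. Whenever no convoy is running, we set $a\equiv\Lambda$. In Lemma 8, the functions $f_j$ and $g_j$ will be the capsule profiles at departure and arrival.

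**Case 1: $\Lambda\beta P\ge4$.** Let $D_X=D_Y+2e_1$ and $I_X=I_Y$, and put
$$\ell=\frac1{P\sqrt\kappa},\qquad\tau=\frac2{\Lambda P},\qquad J=\Big\lfloor\frac\beta{2\tau}\Big\rfloor\ge\frac{\Lambda\beta P}8.$$
For $1\le\nu\le J$, run a convoy from $s_\nu=2(\nu-1)\tau$ to $t_\nu=s_\nu+\tau$. Its speed is $\Lambda P$, so its displacement is $2e_1$. By Proposition 7, Lemma 8 applies with
$$\Theta=2\omega P,\qquad JN\ge c\Lambda\beta\kappa^{n/2}P^{n+1},\qquad\Lambda+\tau^{-1}\le2\Lambda P. \tag{14}$$

We next bound the norm of $G$. Let $\hat D_X$ be the cube of side two concentric with $D_X$, and set
$$M(t,s)=\int_{\hat D_X}\int_{D_Y}G(x,t,y,s)^2\,dy\,dx.$$
Let $r=(s+t)/2$ and $\Pi=\{x_1>5/4\}$. Splitting the propagator at time $r$ gives, in terms of Hilbert–Schmidt and operator norms,
$$M^{1/2}\le\|1_{\hat D_X}U(t,r)\|_{\rm HS}\,\|1_\Pi U(r,s)1_{D_Y}\|+\|1_{\hat D_X}U(t,r)1_{\Pi^c}\|\,\|U(r,s)1_{D_Y}\|_{\rm HS}.$$
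Both Hilbert–Schmidt norms are at most $C(\lambda(t-s))^{-n/4}$, by (6) and the bound on the integrals of $G$. Estimate (5) then yields
$$M(t,s)\le C(\lambda(t-s))^{-n/2}e^{-c/(\Lambda(t-s))}.$$
If $t-s\ge4/\Lambda\ge2\tau$, then $a\equiv\Lambda$ during at least one third of $(s,t)$. In that case (6) gives $M(t,s)\le C(\Lambda(t-s))^{-n}$. Using the first bound for $t-s<4/\Lambda$ and the second otherwise, we obtain
$$\|G\|^2_{\hat Q_X\times Q_Y}\le C\beta\Lambda^{-1}\kappa^{n/2}. \tag{15}$$

Lemma 8, (14), and (15) show that every $G_k$ with $k\le JN/2$ satisfies
$$\frac{\|G-G_k\|_{Q_X\times Q_Y}}{\|G\|_{\hat Q_X\times Q_Y}}\ge cP^{n-1}e^{-4\omega P}\ge c\sqrt\epsilon.$$
This exceeds $\epsilon$ if $\epsilon_0$ is small enough. The $\epsilon$-rank is therefore greater than $JN/2\ge c\Lambda\beta\kappa^{n/2}L^{n+1}$. Since $b\ge1$ in this case, that is at least $cR$.

**Case 2: $\Lambda\beta P<4$.** Run one convoy of scale $\ell=\sqrt{\lambda\beta/P}$ from time $0$ to time $3\beta$. Its displacement is $3\sqrt{\Lambda\beta P}\,e_1$, which has length less than six. Let $D_X$ be the corresponding translate of $D_Y$, and let $I_X=(2\beta,3\beta)$. The separation in time makes this block admissible.

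Lemma 8 applies with $J=1$, $\tau=\beta$, and
$$\Theta=3\omega P,\qquad N\ge c\big(P/(\lambda\beta)\big)^{n/2},\qquad\Lambda+\tau^{-1}\le5/\beta.$$
On $\hat Q_X\times Q_Y$ we have $t-s\ge3\beta/4$. Estimate (6) and the bound on the integrals of $G$ give
$$\|G\|^2_{\hat Q_X\times Q_Y}\le C\beta^2(\lambda\beta)^{-n/2}.$$
For $k\le N/2$, the relative error is thus at least $cP^{n/2}e^{-6\omega P}\ge c\sqrt\epsilon>\epsilon$. The $\epsilon$-rank exceeds $N/2\ge c(L/(\lambda\beta))^{n/2}$. Since $b\le48\omega$ in this case, that is again at least $cR$. ∎

## 5. Time-Independent Coefficients

When $A$ does not depend on time, the temporal frequencies decouple. The number of modes at each frequency can then be counted on a surface rather than in a volume.

### 5.1 A Single Frequency

For $\xi\in\mathbb R$, let $\mathscr H_\xi$ be the space of complex functions $v\in H^1(D')$ that vanish outside $\Omega$, in the sense of Section 2.1, and solve $i\xi v=\nabla\cdot(A\nabla v)$ in $O$.

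**Lemma 9.** *Let $n\ge2$, $A=A(x)$, and let $m\ge1$ be an integer.*

*(i) If $|\xi|\ge C\Lambda m^2$, then $\|v\|_D\le e^{-m}\|v\|_{D'}$ for all $v\in\mathscr H_\xi$.*

*(ii) For every $\xi$, there is a linear map $F_\xi$ of rank at most $C(m\sqrt\kappa)^{n-1}$ with $\|v-F_\xi v\|_D\le C\sqrt\kappa\,e^{-m}\|v\|_{D'}$ for all $v\in\mathscr H_\xi$.*

*Proof.* Test the equation with $\eta^2\bar v$, where $\eta$ is a real cutoff. The real and imaginary parts give
$$\int\eta^2A\nabla v\cdot\nabla\bar v\le4\Lambda\|v\nabla\eta\|^2,\qquad|\xi|\,\|\eta v\|^2\le4\Lambda\|v\nabla\eta\|^2. \tag{16}$$
Iterating the second inequality over the cubes in Lemma 3 proves (i).

For (ii), give $\mathscr H_\xi$ the norm of $L^2(D')$. Restriction to $L^2(D)$ is compact by (16). Let $r=\lceil C_1(m\sqrt\kappa)^{n-1}\rceil$, with $C_1(n)$ large. By the min–max principle, it suffices to find, in every subspace of dimension $r+1$, a nonzero $v$ with
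$$\|v\|_D\le C\sqrt\kappa\,e^{-m}\|v\|_{D'}. \tag{17}$$
Pass to an $r$-dimensional subspace whose elements have mean zero on $D$. Let $D_\rho$ be the concentric cube of half-side $\rho\in[1/2,5/8]$, and consider on this subspace the Hermitian forms
$$E_\rho(v)=\int_{D_\rho}A\nabla v\cdot\nabla\bar v.$$
If $E_{1/2}$ is degenerate, some nonzero $v$ vanishes on $D$ and (17) holds. Assume therefore that it is positive definite.

For almost every $\rho$, all $v$ in the subspace satisfy
$$E_\rho(v)=\operatorname{Re}\int_{\partial D_\rho}\bar v\,A\nabla v\cdot\mathbf n,$$
where $\mathbf n$ is the outer normal. Fix such a $\rho$, and choose an $E_\rho$-orthonormal basis $v_1,\dots,v_r$ that is also orthogonal in $L^2(\partial D_\rho)$. With $q_j=\int_{\partial D_\rho}A\nabla v_j\cdot\nabla\bar v_j$, the identity gives
$$1\le\Lambda q_j\|v_j\|^2_{\partial D_\rho}.$$

Let $\mu_j$ be the Rayleigh quotient of $v_j$ for the tangential gradient on $\partial D_\rho$, and order the basis so that $\mu_j$ increases. Since $q_j\ge\lambda\mu_j\|v_j\|_{\partial D_\rho}^2$, we have $q_j^2\ge\mu_j/\kappa$. Ky Fan's principle for the Neumann Laplacian on the $2n$ faces gives $\mu_j\ge cj^{2/(n-1)}$ for $j\ge4n$. Hence
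$$\frac d{d\rho}\log\det E_\rho=\sum_{j=1}^rq_j\ge c\kappa^{-1/2}r^{1+1/(n-1)}\ge16mr,$$
provided $C_1$ is large enough.

Integration in $\rho$ shows that some nonzero $v$ satisfies $E_{1/2}(v)\le e^{-2m}E_{5/8}(v)$. Poincaré's inequality gives $\|v\|_D^2\le C\lambda^{-1}E_{1/2}(v)$, and (16) gives $E_{5/8}(v)\le C\Lambda\|v\|_{D'}^2$. Together these prove (17). ∎

### 5.2 Summing over the Frequencies

**Theorem 10.** *Let $n\ge2$, $\beta>0$, and $0<\epsilon\le1/e$. Suppose that $A$ satisfies (1) and does not depend on time. With $L'=\log(\kappa(1+\Lambda\beta)/\epsilon)$, the $\epsilon$-rank of $G$ on every admissible block is at most*
$$C\Big[\Lambda\beta\,\kappa^{(n-1)/2}(L')^{n+1}+\Big(\frac{L'}{\lambda\beta}\Big)^{n/2}\Big].$$

*Proof.* We again establish (7). Let $s=-\beta/8$ and $m=\lceil L'\rceil+m_0$. Given $u\in\mathscr X(\hat Q)$, define on $O$
$$g=\big(I+U_O(\beta,s)\big)^{-1}\big(u(s)+u(\beta)\big),\qquad u_0(t)=U_O(t,s)g,\qquad u_1=u-u_0.$$
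The propagator is self-adjoint and nonnegative, so the inverse has norm at most one. By (4),
$$\sqrt\beta\,\|g\|+\|u_1\|_{D'\times(s,\beta)}\le C(1+\Lambda\beta)^{1/2}\|u\|_{\hat Q}.$$
Apply Lemma 2 to $U_O(0,s)$. This approximates $u_0$ on $D\times(0,\beta)$ with error at most $e^{-m}\sqrt\beta\,\|g\|$ and rank at most $C(m/(\lambda\beta))^{n/2}$.

By construction, $u_1(\beta)=-u_1(s)$. On $(s,\beta)$ we can therefore expand
$$u_1=\sum_\xi e^{i\xi t}v_\xi,\qquad v_\xi\in\mathscr H_\xi,$$
where $\xi$ runs over the odd multiples of $\pi/(\beta-s)$. Discard the frequencies covered by Lemma 9(i). At most $C\Lambda\beta m^2$ remain, and we apply Lemma 9(ii) to each.

By Parseval's identity, the total error is at most $C\sqrt{\kappa(1+\Lambda\beta)}\,e^{-m}\|u\|_{\hat Q}$. This gives (7) for $m_0(n)$ large enough. Taking real parts at most doubles the rank, and adding the ranks gives the stated bound. ∎

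## 6. Summary and Discussion

For $n\ge2$, sufficiently high contrast, and sufficiently small tolerance, (2) gives the order of the worst-case rank of a parabolic Green's function on admissible blocks. The constants depend only on the dimension, the boundary may be irregular, and scalar coefficients attain the bound. The formula also identifies the block shape that minimizes the worst-case rank, namely $\beta$ of order $1/(\Lambda L)$. On blocks with $\beta=1/\lambda$, time-independent coefficients cannot reach the worst-case power of $\kappa$.

The approximant that a randomized SVD returns on a block has rank at most the number of forcing terms used there. Under the assumptions of Theorem 5, it therefore needs at least $cR$ forcing terms to reach the accuracy of Definition 1 on the block we constructed, whatever the covariance kernel. This does not bound the sample complexity of algorithms that represent $G$ in other ways.

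Three questions are left open here. We do not determine the sharp dependence on the contrast for $n=1$, where the proof of (9) fails. We do not show that Theorem 10 is sharp. Finally, our capsules move quickly, and it would be useful to know how the rank changes between Theorems 5 and 10 when the speed of the medium is limited.
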